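# Lineality Removal by Restriction to an Affine Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the affine variational inequality given by a matrix $A$ and a nonempty polyhedral set $C$, where $A$ is copositive–plus with respect to the recession cone of $C$. Cao and Ferris proved that their pivotal method for sets without lines can be used to solve any such problem, or to show that it has no solution, even when $C$ contains lines. We give a short proof of this theorem. The affine map is left unchanged, and $C$ is replaced by an explicit affine section that contains no line. The copositive–plus property is then inherited trivially, and the equivalence of the two problems follows from one identity between subspaces. The reduced equation of Cao and Ferris is the problem on this section written in coordinates.

**Keywords:** *Affine variational inequalities, copositive–plus matrices, lineality space, normal maps, pivotal methods*

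**AMS Subject Classification:** 90C33, 49J40

## 1. Introduction

Let $A\in\mathbb{R}^{n\times n}$ and $a\in\mathbb{R}^n$, and let $C=\{z: Bz\ge b\}$ be a nonempty polyhedral set. The affine variational inequality on $C$ asks for $z\in C$ satisfying

$$\langle Az-a,\,c-z\rangle\ge 0,\qquad \forall c\in C. \tag{AVI}$$

In terms of the normal cone $N_C$, this reads

$$a-Az\in N_C(z). \tag{GE}$$

A third formulation uses the normal map of Robinson [6]:

$$A_C(x):=A\pi_C(x)+x-\pi_C(x)=a, \tag{NE}$$

where $\pi_C$ is the Euclidean projection onto $C$. Recall that $z=\pi_C(x)$ exactly when $x-z\in N_C(z)$. Hence a solution $x$ of (NE) gives the solution $\pi_C(x)$ of (AVI), and a solution $z$ of (AVI) gives the solution $z+a-Az$ of (NE).

Cao and Ferris [1] designed a pivotal algorithm of Lemke type for (NE). Their analysis covers the following class of matrices.

**Definition 1.1.** *The matrix $A$ is* copositive–plus *with respect to a cone $K$ if every $z\in K$ satisfies $\langle z,Az\rangle\ge0$ and*

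$$\langle z,Az\rangle=0\implies A^\top z=-Az.$$

This property clearly passes from $K$ to any smaller cone.

The results of [1] require $W^\top AW$ to be invertible, where the columns of $W$ are a basis of the lineality space of $C$. In [2, Theorem 3.5], Cao and Ferris removed this requirement for matrices that are copositive–plus with respect to the recession cone of $C$. Their proof, the only one we know of, passes through nine intermediate statements. It brings $W^\top AW$ to block form, eliminates one block by a Schur complement reduction for normal maps, shows that Schur complements remain copositive–plus, and turns the other block into constraints.

We show that it is enough to solve the same inequality on a subset of $C$. The reduction consists of Lemma 2.2 and Theorem 3.1, and it uses no change of basis or Schur complement. Coordinates appear only afterwards, to identify our problem with the particular equation named in the theorem of [2]. Like [2], we take from [1] the behavior of the algorithm on sets without lines. No result of [2] is used.

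Two ideas come from [2]. The relation $A^\top v=-Av$ in Lemma 2.2 is a coordinate–free form of [2, Lemma 3.3]. The recovery of free variables as multipliers of equality constraints occurs in [2, Theorem 3.4], where it is traced to Eaves [3] and to Gowda and Pang [4]. Among related works, Robinson [7] also reduces certain variational inequalities by changing the underlying set. Kim, Huber and Ferris [5] pivot in the original space, starting from a point at which $Az-a$ is orthogonal to the lineality space, but they keep the invertibility assumption. What we add is the section (3) and the subspace identity that justifies it in one step.

Our notation follows [8]. For a nonempty polyhedral set $P$, the recession cone $\operatorname{rec}P$ is obtained by setting the right–hand sides of its constraints to zero, and the lineality space is $\operatorname{lin}P=\operatorname{rec}P\cap-\operatorname{rec}P$. The normal cone is $N_P(z)=\{w:\langle w,c-z\rangle\le0\ \ \forall c\in P\}$ for $z\in P$, and is empty otherwise. We write $\operatorname{sol}P=\{z:a-Az\in N_P(z)\}$ for the solution set of (AVI) with $P$ in place of $C$ and the same $A$ and $a$.

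## 2. Basic Tools for the Reduction

Throughout, $L:=\operatorname{lin}C=\ker B$. We need two standard facts about normal cones. The first is

$$N_C(z+l)=N_C(z)\subset L^\perp,\qquad z\in C,\ l\in L. \tag{1}$$

The equality holds because $C-l=C$, and the inclusion follows by taking $c=z\pm l$ in the definition. The second is the multiplier rule of linear programming [8, Corollary 23.8.1]: if $P=\{z\in C:Hz=h\}$, then

$$N_P(z)=N_C(z)+\operatorname{im}H^\top,\qquad z\in P. \tag{2}$$

Our only information about the algorithm is the following special case of [1, Corollary 4.5].

**Theorem 2.1 ([1]).** *Let $P$ be a nonempty polyhedral set with $\operatorname{lin}P=\{0\}$, and let $M$ be copositive–plus with respect to $\operatorname{rec}P$. For any $q$, the algorithm of [1] solves $M_P(y)=q$ or determines that no solution exists, in finitely many steps.*

Whether $P$ is empty is decided by linear programming. We count this test as part of the algorithm's search for a starting vertex.

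The invertibility assumption of [1] fails exactly when the subspace

$$V:=\{v\in L: Av\in L^\perp\}$$

is nonzero. The next lemma contains all that we need to know about $V$.

**Lemma 2.2.** *Suppose that $A$ is copositive–plus with respect to $L$. Then $A^\top v=-Av$ for every $v\in V$, and*

$$(A^\top L+V)\cap L^\perp=AV.$$

**Proof.** If $v\in V$, then $\langle v,Av\rangle=0$, so $A^\top v=-Av$. Thus $AV\subset A^\top L\cap L^\perp$.

Conversely, let $w=A^\top l+v\in L^\perp$ with $l\in L$ and $v\in V$. Then

$$0=\langle w,v\rangle=\langle l,Av\rangle+\|v\|^2=\|v\|^2,$$

so $w=A^\top l$. Next, $0=\langle w,l\rangle=\langle l,Al\rangle$, so $w=A(-l)$. Since $w\in L^\perp$, this also shows that $-l\in V$. $\square$

## 3. A Single Reduction for Copositive–plus Normal Maps

By (GE) and (1), every solution of (AVI) satisfies $Az-a\in L^\perp$. We add this condition to the constraints. Any lines that survive have their directions in $V$, and we remove them by requiring $z\in V^\perp$. The result is the polyhedral set

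$$S:=\{z\in C:\ Az-a\in L^\perp,\ z\in V^\perp\}. \tag{3}$$

**Theorem 3.1.** *Suppose that $A$ is copositive–plus with respect to $\operatorname{rec}C$.*

*(a) If $S\neq\emptyset$, then $\operatorname{lin}S=\{0\}$ and $A$ is copositive–plus with respect to $\operatorname{rec}S$.*

*(b) $\operatorname{sol}S=\pi_{V^\perp}(\operatorname{sol}C)$.*

**Proof.** (a) We have $\operatorname{rec}S\subset\operatorname{rec}C$ and

$$\operatorname{lin}S=\{d\in L:Ad\in L^\perp,\ d\in V^\perp\}=V\cap V^\perp=\{0\}.$$

(b) First, the right–hand side lies in $S$. Indeed, let $z\in\operatorname{sol}C$ and write $z=s+v$ with $s\in V^\perp$ and $v\in V$. Then $s=z-v\in C$ and $As-a=(Az-a)-Av\in L^\perp$.

Now fix any $s\in S$. The equations in (3) are $\langle A^\top l,z\rangle=\langle l,a\rangle$ for $l\in L$ and $\langle v,z\rangle=0$ for $v\in V$. Therefore

$$
\begin{aligned}
s\in\operatorname{sol}S
&\iff a-As\in N_C(s)+(A^\top L+V)\\
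&\iff a-As\in N_C(s)+AV\\
&\iff a-A(s+v)\in N_C(s+v)\quad\text{for some }v\in V.
\end{aligned}
$$

The first step is (2). The second is Lemma 2.2, since $a-As$ and $N_C(s)$ both lie in $L^\perp$. The third is (1). As $s\in V^\perp$, the last line says that $s\in\pi_{V^\perp}(\operatorname{sol}C)$. $\square$

The reduction is constructive. If the columns of $W$ and $U$ are bases of $\ker B$ and $\ker(W^\top AW)$, then those of $WU$ are a basis of $V$, and

$$S=\{z:\ Bz\ge b,\ \ W^\top(Az-a)=0,\ \ (WU)^\top z=0\}.$$

For $s\in\operatorname{sol}S$, part (b) guarantees that the linear system

$$A(s+v)-a=B^\top u,\qquad v\in V,\qquad u\ge0,\qquad \langle u,Bs-b\rangle=0 \tag{4}$$

has a solution $(u,v)$, because (4) is just (GE) at $s+v$. Any such solution gives $s+v\in\operatorname{sol}C$. The method of [2] ends with a linear program of the same kind.

To illustrate, take the example of [2], in which $Az=(z_2,-z_1)$ and $C=\{z\in\mathbb{R}^2:z_2\ge0\}$. Here $V=L=\mathbb{R}\times\{0\}$. If $a_1<0$, then $S$ is empty and there is no solution. Otherwise $S$ is the single point $(0,a_1)$, and adding $v=(-a_2,0)$ gives a solution.

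Theorem 3.1 already allows the algorithm to be run on $A_S(y)=a$. The theorem in [2] is stated for a specific equation in fewer variables, which we now recognize as the same problem.

Let $A$ be as in Theorem 3.1. Choose any orthonormal coordinates $z=(z_\alpha,z_\beta,z_\delta)$ along $L\cap V^\perp$, $V$ and $L^\perp$, where empty blocks are allowed. Both $A$ and $A^\top$ map $V$ into $L^\perp$ by Lemma 2.2, so

$$A=\begin{bmatrix}D&0&A_{\alpha\delta}\\0&0&A_{\beta\delta}\\A_{\delta\alpha}&A_{\delta\beta}&A_{\delta\delta}\end{bmatrix},\qquad C=\{z:B_{\cdot\delta}z_\delta\ge b\}.$$

The block $D$ is invertible, since $Dz_\alpha=0$ puts $(z_\alpha,0,0)$ in $V\cap V^\perp$. These are the coordinates used in [2]. In terms of the original data, equation (10) of that paper is

$$\bar A_{\bar C}(y)=\bar a, \tag{5}$$

where

$$\bar A=A_{\delta\delta}-A_{\delta\alpha}D^{-1}A_{\alpha\delta},\qquad \bar a=a_\delta-A_{\delta\alpha}D^{-1}a_\alpha,\qquad \bar C=\{p:B_{\cdot\delta}p\ge b,\ A_{\beta\delta}p=a_\beta\}.$$

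**Proposition 3.2.** *Suppose that $A$ is copositive–plus with respect to $\operatorname{rec}C$. The affine map*

$$T(p):=\big(D^{-1}(a_\alpha-A_{\alpha\delta}p),\ 0,\ p\big)$$

*is a bijection from $\bar C$ onto $S$. It carries the solution set of the variational inequality with data $\bar A,\bar a,\bar C$ onto $\operatorname{sol}S$. If $\bar C\ne\emptyset$, then $\operatorname{lin}\bar C=\{0\}$ and $\bar A$ is copositive–plus with respect to $\operatorname{rec}\bar C$.*

**Proof.** The equations in (3) read $Dz_\alpha+A_{\alpha\delta}z_\delta=a_\alpha$, $A_{\beta\delta}z_\delta=a_\beta$ and $z_\beta=0$, which gives the bijection. Substitution yields, for every $p$,

$$AT(p)-a=(0,\ A_{\beta\delta}p-a_\beta,\ \bar Ap-\bar a).$$

Let $E$ be the linear part of $T$. Its $\beta$ block is zero and its $\delta$ block is the identity, so

$$E^\top(AT(p)-a)=\bar Ap-\bar a,\qquad\text{and in particular}\qquad \bar A=E^\top AE.$$

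Thus $\langle AT(p)-a,\,T(c)-T(p)\rangle=\langle\bar Ap-\bar a,\,c-p\rangle$, and the solutions correspond.

If $\bar C\neq\emptyset$, the injective map $E$ sends $\operatorname{rec}\bar C$ into $\operatorname{rec}S$. Theorem 3.1(a) then gives $\operatorname{lin}\bar C=\{0\}$, and $\langle d,\bar Ad\rangle=\langle Ed,AEd\rangle\ge0$ for $d\in\operatorname{rec}\bar C$. When equality holds, it gives $(\bar A+\bar A^\top)d=E^\top(A+A^\top)Ed=0$. $\square$

We now obtain [2, Theorem 3.5], together with its coordinate–free version.

**Theorem 3.3.** *Suppose that $C$ is a nonempty polyhedral set and that $A$ is copositive–plus with respect to $\operatorname{rec}C$. For every $a$, running the algorithm of [1] on either (5) or $A_S(y)=a$, followed by the recovery step (4), produces a solution of (NE) or shows that there is none.*

**Proof.** By Theorem 3.1(b) and Proposition 3.2, if $S$ (equivalently $\bar C$) is empty, then (NE) has no solution. Otherwise, the same results show that each reduced equation is solvable if and only if (NE) is. Theorem 2.1 applies to both equations, by Theorem 3.1(a) and Proposition 3.2.

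If the algorithm reports that there is no solution, then (NE) therefore has none. If it returns $y$, put $s=T(\pi_{\bar C}(y))$ in the case of (5), and $s=\pi_S(y)$ in the other case. Then $s\in\operatorname{sol}S$. Solving (4) gives $z=s+v\in\operatorname{sol}C$, and $x=z+a-Az$ solves (NE). $\square$

## 4. Conclusions

When $A$ is copositive–plus with respect to $\operatorname{rec}C$, the lines of $C$ can be removed by adding the linear equations in (3), with no change to $A$ or $a$. The solutions on the section are exactly the projections of the original solutions along $V$. This correspondence uses the hypothesis on $A$ only on $\operatorname{lin}C$, through Lemma 2.2. The rest of the hypothesis serves only to make the pivotal algorithm work on the section. We have not addressed the extension to $L$–matrices raised in [2].
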